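# Uniform Landscape Estimation by Gaussian Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Support-Aware Counterfactual Analysis* (Anonymous, 2027, Theorem 2) bounds the uniform error of a kernel estimator over distance and direction. Its proof combines Bernstein bounds, control of a random denominator, and a fine net. We give a shorter proof by **Gaussian splitting**. Each kernel weight is an exact average of narrower Gaussians, so Jensen's inequality bounds the deviations at all probes by a single random integral. The proof needs no discretization, symmetrization, or cited concentration theorem. It establishes every assertion of the original theorem and removes two hypotheses: the polynomial bandwidth restriction and the minimum effective sample size.

## 1 Introduction

Uniform estimation raises a basic question: *why should an estimate that is accurate at each point be accurate at all points together?* For kernel regression (Nadaraya, 1964; Watson, 1964), the usual answer reduces the continuum to a finite family and counts its members. Anonymous (2027) take this route for the counterfactual landscape, the probability of a different outcome at a given distance and direction from a query. In dimension $m$, they obtain the uniform rate $(\log n/n)^{1/(m+2)}$.

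For their kernel, the reduction is unnecessary. After rescaling, the kernel is a Euclidean Gaussian, and therefore a convolution of two Gaussians. We use this identity to **replace the net by an exact average**. A standard rearrangement of the estimator then **removes the random denominator**. Jensen's and Markov's inequalities are the only probabilistic inequalities required.

## 2 Problem Formulation

Fix a query $(\mathbf x,y)$ with $\mathbf x\in\mathbb R^m$ and $m\ge2$. Let $(\mathbf X_i,Y_i)_{i=1}^n$ be i.i.d. copies of $(\mathbf X,Y)$, and write

$$
V=(r,\mathbf u)=\Big(\|\mathbf X-\mathbf x\|,\ \frac{\mathbf X-\mathbf x}{\|\mathbf X-\mathbf x\|}\Big),\qquad Y'=\mathbb I[Y\ne y].
$$

We use $P[\cdot]$ for expectation over one observation and $P_n[\cdot]$ for the sample average.

**Landscape and estimator.** Probes $\gamma=(d,\boldsymbol\theta)$ range over $\Gamma=[\underline d,\overline d]\times\mathbb S^{m-1}$, where $0<\underline d\le\overline d<\infty$. The target is a version of $p_0(\gamma)=\mathbb E[Y'\mid V=\gamma]$. For kernel weights $\omega_\gamma=\omega_\gamma(V)$, define

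$$
\widehat p(\gamma)=\frac{P_n[Y'\omega_\gamma]}{P_n[\omega_\gamma]},\qquad
\Omega_\gamma=P[\omega_\gamma],\qquad
\bar p(\gamma)=\frac{P[Y'\omega_\gamma]}{\Omega_\gamma},\qquad
\omega_{\min}=\inf_{\gamma\in\Gamma}\Omega_\gamma .
$$

The regional target is $p_\gamma=\mathbb E[Y'\mid V\in\mathcal R_\gamma]$, where

$$
\mathcal R_\gamma=\{(r,\mathbf u):|r-d|\le\epsilon_d,\ \angle(\mathbf u,\boldsymbol\theta)\le\epsilon_\theta\}.
$$

**Assumptions.** We keep the first three assumptions of the original theorem.

- **(A1)** On $[0,\infty)\times\mathbb S^{m-1}$, the function $p_0$ is $\Lambda$-Lipschitz for the metric $\operatorname{dist}((r,\mathbf u),(d,\boldsymbol\theta))=|r-d|+\angle(\mathbf u,\boldsymbol\theta)$.
- **(A2)** The law of $V$ has a density with respect to $dr\,d\mathbf u$. This density is at most $f_{\max}$ everywhere and at least $f_{\min}>0$ on $[\underline d-h_0,\overline d+h_0]\times\mathbb S^{m-1}$.
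- **(A3)** For some $0<h\le h_0\le\min\{1,\underline d/2\}$ and $\kappa\ge1$,

$$
\omega_\gamma(r,\mathbf u)=\exp\Big\{-\frac{(r-d)^2}{2h^2}+\kappa(\mathbf u^\top\boldsymbol\theta-1)\Big\}.
$$

The original also assumes **(A4)**, that $h^{-1}+\kappa+\omega_{\min}^{-1}\le n^a$ for a fixed $a>0$, and the sample-size condition $n\omega_{\min}\ge C_3\log(n/\delta)$. We use only $n\ge2$, which (A4) implies.

## 3 Gaussian Splitting

Let $D=m+1$. For $z,c,t\in\mathbb R^D$, define a kernel, a narrower kernel, and a probability density in $t$:

$$
w_c(z)=e^{-\|z-c\|^2/2},\qquad k_t(z)=e^{-\|z-t\|^2},\qquad \nu_c(t)=\pi^{-D/2}e^{-\|t-c\|^2}.
$$

The proof rests on three elementary facts: *embedding*, *splitting*, and *domination*.

**Embedding: why is the kernel Gaussian?** Set $\Phi(r,\mathbf u)=(r/h,\sqrt\kappa\,\mathbf u)\in\mathbb R^D$. Unit vectors satisfy $\|\mathbf u-\boldsymbol\theta\|^2=2(1-\mathbf u^\top\boldsymbol\theta)$, so

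$$
\omega_\gamma(V)=w_{\Phi(\gamma)}(\Phi(V)).\tag{1}
$$

**Splitting: what do different probes share?** All kernels $w_c$ are averages of the same family $k_t$. Indeed, the identity $\|z-t\|^2+\|t-c\|^2=\frac12\|z-c\|^2+2\|t-\frac{z+c}2\|^2$ gives

$$
\int k_t(z)\,\nu_c(t)\,dt=2^{-D/2}\,w_c(z).\tag{2}
$$

**Domination: how does the probe disappear?** For real $a,b$, we have $a^2+b^2/2-(a+b)^2/3=(2a-b)^2/6\ge0$. Taking $a=\|t-c\|$ and $b=\|z-c\|$ and using the triangle inequality yields

$$
w_c(z)\,\nu_c(t)\le\pi^{-D/2}e^{-\|t-z\|^2/3}.\tag{3}
$$

The right side does not involve $c$, and its integral in $t$ is $3^{D/2}$.

## 4 Theoretical Analysis

Two questions remain: how to control all kernel sums together, and how to pass from sums to their ratio. We summarize the answers here. Appendix A contains the formal statements and complete proofs.

**Controlling all probes together.** Each narrow kernel $k_t$ satisfies a one-line exponential moment bound. By Eq. (2) and Jensen's inequality, averaging against $\nu_c$ transfers this bound to $w_c$. By Eq. (3), all these averages are dominated by one integral, at the cost of a factor $1/P[w_c]$. Proposition 1 thus obtains uniformity at the price $\log(1/\Omega_\gamma)$, which is at most $\log n$ whenever the desired bound is nontrivial.

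**Recovering the landscape.** The product $\Omega_\gamma(\widehat p-\bar p)$ is a convex combination of two centered kernel sums, so we only ever divide by the deterministic mass $\Omega_\gamma$. Adding the bias gives Theorem 1: with probability at least $1-\delta$,

$$
\sup_{\gamma\in\Gamma}|\widehat p(\gamma)-p_0(\gamma)|\le C_1(h+\kappa^{-1/2})+C_2\sqrt{\frac{\log(n/\delta)}{n\omega_{\min}}}.\tag{4}
$$

Table 1 lists the steps that this argument replaces.

*Table 1: The stochastic part of the two proofs.*

| Step | Anonymous (2027) | This paper |
|---|---|---|
| One location | Bernstein's inequality | $e^x\le1+x+x^2$ on $[-1,1]$ |
| All locations | Net, covering number, and (A4) | Jensen and Markov with Eqs. (2)–(3) |
| Between net points | Lipschitz bound on weights and ratio perturbation | Not needed |
| Random denominator | Lower bounds on and off the net | Not needed |

## 5 Related Work

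Uniform rates for kernel estimators are classical. Entropy bounds and Talagrand's inequality give them for general kernels (Giné & Guillou, 2002; Einmahl & Mason, 2005), including directional ones (Zhang & Chen, 2021). Bae & Polonik (2026) give finite-sample bounds for ambient Gaussian kernels on compact manifolds with smooth densities, using a lower bound on the bandwidth to control the denominator. The closest elementary result to Proposition 1 is the relative deviation inequality of Portier (2026). It avoids chaining, but uses a convexity lemma, symmetrization with a ghost sample, and a bound on shatter coefficients. Such general arguments cover more kernels than ours. Gaussian splitting instead uses the specific kernel in (A3) to avoid estimating the size of a function class.

Several ingredients are borrowed. Integrating exponential moment bounds before applying Markov's inequality is the method of mixtures (Robbins, 1970). Replacing a net by a Gaussian perturbation of the parameter is a PAC-Bayesian idea (Audibert & Catoni, 2011; Oliveira, 2016; Zhivotovskiy, 2024), as is letting the mixing measure depend on the data distribution (Catoni, 2007). Eqs. (1) and (2) are standard, and Eq. (6) is a form of a familiar rearrangement in kernel regression (see, e.g., Bosq, 1998). The mass, bias, and regional estimates follow the calculations of Anonymous (2027) and are reproved in full. Our contribution is to combine Eqs. (2) and (3) into a proof of the uniform bound, an argument we have not seen elsewhere. The minimax lower bound of Anonymous (2027, Theorem 3) is a separate result that we neither use nor reprove.

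## 6 Conclusion

The uniform landscape theorem follows from a Gaussian convolution identity and the inequalities of Jensen and Markov. Its stochastic term needs no smoothness, density bound, or compactness, and its constant depends only on the dimension. Assumptions (A1) and (A2) are needed only for the deterministic estimates.

## A Detailed Proof

### A.1 Uniform Deviation of Gaussian Sums

**Proposition 1** (Uniform deviation). *Let $(Z_i,\xi_i)_{i=1}^n$ be i.i.d. copies of a random pair $(Z,\xi)\in\mathbb R^D\times[-1,1]$, and abbreviate $w_c=w_c(Z)$. Fix $\lambda\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $c\in\mathbb R^D$ satisfies*

$$
(P_n-P)[\xi w_c]\le\lambda P[w_c]+\frac{2^{D/2}}{n\lambda}\log\frac{3^{D/2}}{\delta\,P[w_c]}.
$$

*Proof.* Write $k_t=k_t(Z)$ and define the bounded random function

$$
S(t)=n\lambda\big\{(P_n-P)[\xi k_t]-\lambda P[k_t]\big\}.
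$$

Since $e^x\le1+x+x^2$ on $[-1,1]$ and $(\xi k_t)^2\le k_t$, we have $P[e^{\lambda\xi k_t}]\le\exp\{\lambda P[\xi k_t]+\lambda^2P[k_t]\}$. By independence, $\mathbb E e^{S(t)}\le1$ for each $t$.

The nonrandom function $\mu(t)=\pi^{-D/2}P[e^{-\|t-Z\|^2/3}]$ has integral $3^{D/2}$. Hence, by Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$
\int e^{S(t)}\mu(t)\,dt\le\frac{3^{D/2}}\delta .
$$

Work on this event and take any $c$. Averaging Eq. (3) over $z=Z$ gives $P[w_c]\,\nu_c\le\mu$. Jensen's inequality therefore yields

$$
\exp\int S(t)\nu_c(t)\,dt\ \le\ \int e^{S(t)}\nu_c(t)\,dt\ \le\ \frac{3^{D/2}}{\delta\,P[w_c]}.
$$

Because $S(t)$ is linear in $k_t$, Eq. (2) gives

$$
\int S(t)\nu_c(t)\,dt=2^{-D/2}n\lambda\big\{(P_n-P)[\xi w_c]-\lambda P[w_c]\big\}.
$$

Taking logarithms in the previous display completes the proof. □

### A.2 Uniform Landscape Estimation

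**Theorem 1** (Uniform landscape rate). *Assume (A1)–(A3). There are constants $c_m,c_m'>0$, depending only on $m$, for which the following hold.*

1. *The local mass satisfies $\omega_{\min}\ge c_mf_{\min}h\kappa^{-(m-1)/2}$.*
2. *For all $n\ge2$ and $\delta\in(0,1)$, Eq. (4) holds with probability at least $1-\delta$, with $C_1=c_m'\Lambda f_{\max}/f_{\min}$ and $C_2=2^{(m+5)/4}\sqrt{m+4}$.*
3. *On the same event, for every $\gamma\in\Gamma$ with $\Pr(V\in\mathcal R_\gamma)>0$, the error $|\widehat p(\gamma)-p_\gamma|$ is at most the right side of Eq. (4) plus $\Lambda(\epsilon_d+\epsilon_\theta)$.*
4. *If $h\to0$, $\kappa\to\infty$, and $nh\kappa^{-(m-1)/2}/\log n\to\infty$, then $\sup_\Gamma|\widehat p-p_0|\to0$ in probability. If $h\asymp\kappa^{-1/2}\asymp b_n:=(\log n/n)^{1/(m+2)}$, then $\sup_\Gamma|\widehat p-p_0|=O_{\mathbb P}(b_n)$.*

*Proof.* **Mass and bias.** Fix $\gamma\in\Gamma$ and let $v=h\kappa^{-(m-1)/2}$. The image of $d\mathbf u$ under $\phi=\angle(\mathbf u,\boldsymbol\theta)$ is $\sigma\sin^{m-2}\phi\,d\phi$ on $[0,\pi]$, where $\sigma>0$ depends only on $m$.

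When $|r-d|\le h$ and $\phi\le\kappa^{-1/2}\le1$, we have $\sin\phi\ge\phi/2$, and $1-\cos\phi\le\phi^2/2$ gives $\omega_\gamma\ge e^{-1}$. Thus

$$
\Omega_\gamma\ge e^{-1}f_{\min}\,2h\,\sigma\int_0^{\kappa^{-1/2}}(\phi/2)^{m-2}\,d\phi=c_mf_{\min}v,
$$

which is assertion 1.

On all of $[0,\pi]$, we have $\sin\phi\le\phi$ and $1-\cos\phi\ge2\phi^2/\pi^2\ge\phi^2/5$. Substituting $r=d+hs$ and $\phi=\kappa^{-1/2}\tau$ gives

$$
P[\omega_\gamma\operatorname{dist}(V,\gamma)]\le f_{\max}\,v\,(h+\kappa^{-1/2})\,\sigma\int_{\mathbb R}\int_0^\infty(|s|+\tau)\,e^{-s^2/2-\tau^2/5}\,\tau^{m-2}\,d\tau\,ds .
$$

The integral is finite and depends only on $m$. Since $P[Y'\omega_\gamma]=P[p_0(V)\omega_\gamma]$, assumption (A1) yields

$$
|\bar p(\gamma)-p_0(\gamma)|\le\frac{\Lambda\,P[\omega_\gamma\operatorname{dist}(V,\gamma)]}{\Omega_\gamma}\le C_1(h+\kappa^{-1/2}).\tag{5}
$$

**Stochastic error.** With $D=m+1$, set

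$$
\lambda=\sqrt{\frac{2^{D/2}(D+3)\log(n/\delta)}{n\omega_{\min}}},
$$

so that the last term of Eq. (4) equals $2\lambda$. By Eq. (5), it suffices to show that $\sup_\Gamma|\widehat p-\bar p|\le2\lambda$ with probability at least $1-\delta$.

Both $\widehat p$ and $\bar p$ lie in $[0,1]$, so we may assume $\lambda\le1$. As $n\ge2$, this forces $n\omega_{\min}\ge1$, and hence

$$
\frac{4\cdot3^{D/2}}{\delta\,\Omega_\gamma}\le2^{D+2}\,\frac n\delta\le\Big(\frac n\delta\Big)^{D+3}.
$$

Apply Proposition 1 with $Z=\Phi(V)$ and failure probability $\delta/4$ to each of $\xi=\pm Y'$ and $\xi=\pm(1-Y')$. By Eq. (1), with probability at least $1-\delta$, all $\gamma\in\Gamma$ and both $\xi\in\{Y',1-Y'\}$ satisfy

$$
|(P_n-P)[\xi\omega_\gamma]|\le\lambda\Omega_\gamma+\lambda\omega_{\min}\le2\lambda\Omega_\gamma .
$$

Writing $\widehat p=\widehat p(\gamma)$ and $\bar p=\bar p(\gamma)$, we also have

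$$
\Omega_\gamma(\widehat p-\bar p)=(1-\widehat p)\,(P_n-P)[Y'\omega_\gamma]-\widehat p\,(P_n-P)[(1-Y')\omega_\gamma].\tag{6}
$$

Indeed, the $P_n$ terms sum to $P_n[Y'\omega_\gamma]-\widehat p\,P_n[\omega_\gamma]=0$, and the $P$ terms sum to $\widehat p\,\Omega_\gamma-P[Y'\omega_\gamma]$. Since $\widehat p\in[0,1]$, the right side of Eq. (6) is at most $2\lambda\Omega_\gamma$ in absolute value. Dividing by $\Omega_\gamma$ proves assertion 2.

**Regions and rates.** We have $p_\gamma=\mathbb E[p_0(V)\mid V\in\mathcal R_\gamma]$, so (A1) gives $|p_\gamma-p_0(\gamma)|\le\Lambda(\epsilon_d+\epsilon_\theta)$. This proves assertion 3.

Finally, take $\delta=1/n$. By assertions 1 and 2, with probability at least $1-1/n$ the uniform error is at most a constant times

$$
h+\kappa^{-1/2}+\sqrt{\frac{\log n}{nv}}.
$$

This tends to zero under the first set of conditions in assertion 4. Under the second, $v\asymp b_n^m$ and $\log n/(nb_n^m)=b_n^2$, so it is $O(b_n)$. □
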